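# Policy Periods Determine When Heavy-Ball Momentum Accelerates Q-Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the transition kernels on which heavy-ball momentum makes Q-value iteration (QVI) faster. Lee (2026a) proved that small momentum helps if a projected joint spectral radius (JSR) has a strict gap. We replace this sufficient condition by a necessary and sufficient one, expressed through the largest period of a recurrent class of a deterministic policy. With unit step-size, momentum accelerates QVI uniformly over rewards if and only if this period is at most two. With a tuned step-size and a discount factor above $2/3$, it does so if and only if the period is at most three. The convergence is global, its rate is exact, and the admissible momentum does not shrink as the discount factor tends to one. The result covers instances whose heavy-ball JSR exceeds one.

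## 1 Introduction

Q-value iteration (QVI) solves a discounted Markov decision process (MDP) by iterating the Bellman optimality operator $F$. Its worst-case rate is the discount factor $\gamma$ (Puterman, 1994). Adding the momentum term of Polyak (1964) gives heavy-ball QVI,

$$Q_{k+1}=Q_k+\alpha(F(Q_k)-Q_k)+\eta(Q_k-Q_{k-1}),\tag{1.1}$$

with step-size $\alpha$ and momentum $\eta$. Standard QVI is the case $(\alpha,\eta)=(1,0)$.

The analysis of (1.1) is difficult because momentum destroys monotonicity while the greedy policy keeps changing. Lee (2026a, Theorem 6.1) treats the policy as an arbitrary switching signal. He shows that small momentum lowers the joint spectral radius (JSR), provided that the QVI dynamics modulo constant vectors have a strictly smaller JSR than the full dynamics. For $\alpha=1$, this gap requires every policy to be unichain and aperiodic. It also constrains every time-varying sequence of policies.

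We analyze the switching that the Bellman maximum actually produces. Let $\operatorname{per}(P)$ be the largest period of a recurrent class of a deterministic stationary policy for the kernel $P$. Theorem 6.1 decides whether (1.1) can attain a rate below $\gamma$ uniformly over rewards and initial points:

| | $\alpha=1$ | tuned $\alpha$ |
|---|---|---|
| $\operatorname{per}(P)\le2$ | yes, for every $\gamma$ | yes, for every $\gamma$ |
| $\operatorname{per}(P)=3$ | never | yes, for every $\gamma>2/3$ |
| $\operatorname{per}(P)\ge4$ | never | never |

The positive results allow several recurrent classes and ties between optimal actions. They identify the exact rate and shorten the effective horizon by a factor that persists as $\gamma\to1$. They concern the iteration itself, since Section 7 shows that the corresponding JSR statement is false. Under Lee's gap condition, we also compute the JSR exactly on an explicit momentum interval.

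## 2 Related Work

The closest work is Lee (2026a), whose switched linear system (SLS) formulation we use. Lee (2026b) applies the same gap argument to a corrected Q-learning recursion. Both results give sufficient conditions under arbitrary switching.

For a fixed policy, momentum is a question about eigenvalues. Farahmand and Ghavamzadeh (2021) study the quadratic that appears in (3.1) below. Goyal and Grand-Clément (2023) obtain accelerated policy evaluation for reversible chains, and they observe that their Nesterov-type tuning can diverge on a four-cycle. Akian et al. (2020) characterize the complex spectra that permit Nesterov-type acceleration, and they note that the nonlinear control case remains open for that method. Our negative results use the classical description of two-step iterations by ellipses (see Manteuffel, 1977). The main new contribution is the positive, nonlinear half of the classification. Rank-one correction (Bertsekas, 1995) and anchoring (Lee and Ryu, 2023) accelerate value iteration through different updates.

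Periodicity also governs the convergence of undiscounted value iteration without momentum (Schweitzer and Federgruen, 1977, 1979). Our proof draws on two other established ideas. One-sided bounds on second differences survive maximization, as in the semiconcavity theory of optimal control (Cannarsa and Sinestrari, 2004). The filters that measure these differences have the sign pattern of the multipliers of Zames and Falb (1968).

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the maximum norm. The time shift is $(Tx)_k=x_{k+1}$. A *filter* is a Laurent polynomial $\ell=\sum_i c_iT^i$, and $\ell x_k$ means $\sum_i c_ix_{k+i}$. We put $|\ell|_1:=\sum_i|c_i|$.

### 3.2 Discounted Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, with $\nu:=|\mathcal S|$ and $n:=|\mathcal S||\mathcal A|$. The kernel is a row-stochastic matrix $P\in\mathbb R^{n\times\nu}$, the reward is $R\in\mathbb R^n$, and $\gamma\in(0,1)$. Set

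$$V_Q(s):=\max_aQ(s,a),\qquad F(Q):=R+\gamma PV_Q,$$

and let $Q^\star$ be the fixed point of $F$.

Let $\Theta$ be the set of deterministic stationary policies, and put $(\Pi^\pi Q)(s):=Q(s,\pi(s))$. The number $\operatorname{per}(P)$ is the largest period of a recurrent class of $\Pi^\pi P$ over $\pi\in\Theta$. It depends only on the support of $P$.

We use the standard Perron–Frobenius description of a stochastic matrix. Its eigenvalues of modulus one are semisimple, and they are exactly the $m$th roots of unity, where $m$ ranges over the periods of its recurrent classes.

### 3.3 Switching Families and the Joint Spectral Radius

The JSR of a bounded matrix family is $\rho(\mathcal H):=\lim_k\sup_{A_i\in\mathcal H}\|A_k\cdots A_1\|^{1/k}$. For $\pi\in\Theta$, define

$$A^{\rm QVI}_\pi:=(1-\alpha)I+\alpha\gamma P\Pi^\pi,\qquad A^{\rm HB}_\pi:=\begin{bmatrix}A^{\rm QVI}_\pi+\eta I&-\eta I\\ I&0\end{bmatrix}.$$

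Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. Put $\bar A^{\rm QVI}_\pi:=U^\top A^{\rm QVI}_\pi U$, and form $\bar A^{\rm HB}_\pi$ from it by the same block formula. Calligraphic letters denote the corresponding families.

An eigenvalue $\omega$ of $P\Pi^\pi$ gives the characteristic polynomial

$$\varphi_\omega(x):=x^2-(1-\alpha+\eta+\alpha\gamma\omega)x+\eta.\tag{3.1}$$

Throughout, $\lambda$ is the largest modulus of a root of $\varphi_1$. This is the rate on constant vectors, denoted $\rho(C_\eta^-)$ in Lee (2026a). That paper proves the following for $0<\alpha\le1$ and $\eta\ge0$.

- **(F1)** The pair $(Q_k-Q^\star,Q_{k-1}-Q^\star)$ evolves by matrices in the convex hull of $\mathcal A^{\rm HB}$, and this hull has JSR $\rho(\mathcal A^{\rm HB})$ (Lemmas 5.2 and A.1 there).
- **(F2)** $\rho(\mathcal A^{\rm QVI})=\rho_\alpha:=1-\alpha(1-\gamma)$ and $\rho(\mathcal A^{\rm HB})=\max\{\lambda,\rho(\bar{\mathcal A}^{\rm HB})\}$ (Proposition 4.1 and Lemma 6.2).
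- **(F3)** $\rho(\mathcal A^{\rm HB})<1$ if $\eta<\alpha(1-\gamma)/2$ (Proposition A.1).

Auxiliary facts are in Appendix A, and the proofs of the statements below are in Appendix B.

## 4 The Realized Rate and the QVI Benchmark

The JSR does not depend on the reward. The matching rate for the nonlinear iteration is therefore a worst case over rewards.

**Definition 4.1.** Fix $P$ and $\gamma$. The *realized rate* $r(\alpha,\eta)$ is the infimum of the numbers $\beta>0$ for which some $C<\infty$ satisfies

$$\|Q_k-Q^\star\|\le C\beta^k\|Q_0-Q^\star\|$$

for all $k\ge0$, all rewards $R$, and all initial points $Q_{-1}=Q_0$.

By (F1), $r(\alpha,\eta)\le\rho(\mathcal A^{\rm HB})$ for $0<\alpha\le1$ and $\eta\ge0$. Fixed policies give a lower bound.

**Lemma 4.1.** *Let $\alpha\ne0$ and $\eta\in\mathbb R$. If $\omega$ is an eigenvalue of some $P\Pi^\pi$, then both roots of $\varphi_\omega$ have modulus at most $r(\alpha,\eta)$. In particular, $r(\alpha,\eta)\ge\lambda$.*

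It follows that $r(\alpha,0)=\rho_\alpha\ge\gamma$ for $0<\alpha\le1$. We compare heavy-ball QVI with the strongest of these benchmarks, $r(1,0)=\gamma$.

## 5 Heavy-Ball QVI

### 5.1 Obstructions from Long Periods

We begin with the cases in which momentum cannot help.

**Proposition 5.1.** *Let $\gamma\in(0,1)$. If $\operatorname{per}(P)\ge3$, then $r(1,\eta)>\gamma$ for every real $\eta\ne0$. If $\operatorname{per}(P)\ge4$, then $r(\alpha,\eta)>\gamma$ for every real pair $(\alpha,\eta)\ne(1,0)$.*

### 5.2 The Normalized Recursion

For the rest of Section 5, we work in one of two cases.

- **Case I:** $\operatorname{per}(P)\le2$, $\alpha=1$, and $\gamma\in[\gamma_0,1)$ for a fixed $\gamma_0\in(0,1)$.
- **Case II:** $\operatorname{per}(P)\le3$, $\alpha=1+\eta-\frac{5\eta}{3\gamma}$, and $\gamma\in(\gamma_0,1)$ with $\gamma_0:=2/3$.

Put $\lambda_0:=\gamma_0/2$. Dividing out the target rate turns (1.1) into a perturbed undiscounted recursion.

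**Lemma 5.1.** *There is $\eta_1>0$, depending only on $\gamma_0$, such that the following holds for $0<\eta\le\eta_1$. We have $\alpha\in[\frac12,1]$, $\varphi_1(\lambda)=0$, $\sqrt\eta<\lambda_0\le\lambda<\gamma$, and*

$$\frac{1-\lambda}{1-\gamma}\ge\frac{\alpha}{1-\eta/\gamma}.\tag{5.1}$$

*The sequences $y_k:=\lambda^{-k}Q_k$ and $z_k:=V_{y_k}$ satisfy, for $k\ge1$,*

$$y_k=\frac{\lambda^{1-k}}{\gamma}R+Pz_{k-1}+\varepsilon\mathcal Ly_k,\qquad \mathcal L:=(1-\kappa)+\kappa T^{-1}-T^{-2},\tag{5.2}$$

*where $\varepsilon:=\eta/(\alpha\gamma\lambda)\le\min\{\frac12,4\eta/\gamma_0^2\}$ and $\kappa:=\lambda(1-\alpha+\eta)/\eta$. Moreover, $\kappa\in[\lambda_0,1]$ in Case I and $\kappa\in[1.66,2]$ in Case II.*

Assume $0<\eta\le\eta_1$ from now on. Define

$$v_k:=\lambda y_{k+1}-y_k=\lambda^{-k}(Q_{k+1}-Q_k),\qquad d_k:=v_k-v_{k-1}=\nabla y_k,$$

where $\nabla:=T^{-1}(1-T)(1-\lambda T)$. Our aim is to bound $v_k$. Applying $\lambda T-1$ to (5.2) gives, for $k\ge1$,

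$$v_k=P(\lambda z_k-z_{k-1})+\varepsilon\bigl((1-\kappa)d_k+d_{k-1}\bigr).\tag{5.3}$$

The maximum over actions is nonexpansive, so

$$\|v_k\|\le\|v_{k-1}\|+\varepsilon(\|d_k\|+\|d_{k-1}\|).\tag{5.4}$$

It therefore suffices to bound $\varepsilon\sum_k\|d_k\|$.

### 5.3 Chord Filters

Call a filter *balanced* if it vanishes at $T=1$ and at $T=1/\lambda$. Such a filter is divisible by $\nabla$, and it removes the reward from (5.2). For $i,j\ge1$, the *chord filter*

$$H_{i,j}:=1-\theta_{ij}T^{-i}-(1-\theta_{ij})T^j,\qquad\theta_{ij}:=\frac{1-\lambda^j}{1-\lambda^{i+j}}\in(0,1),$$

is balanced. It measures how far $y_k$ lies above a chord when plotted against $\lambda^{-k}$. In particular, $H_{1,1}=-\nabla/(1+\lambda)$. Put

$$\ell_0:=\frac{H_{1,1}}{32},\quad\ell_1:=H_{3,3},\quad\ell_2:=\frac{H_{2,4}}{31},\quad\ell_3:=\frac{H_{4,2}}{27},\quad\ell_4:=\frac{H_{2,4}+H_{4,2}}{50}.$$

In Case I, let $\mathcal F:=\{\ell_0\}$ and $\chi:=1+T$. In Case II, let $\mathcal F:=\{\ell_0,\dots,\ell_4\}$ and $\chi:=(1+T)(1+T+T^2)$. The next identity says that $\mathcal L$ damps the oscillations annihilated by $\chi$.

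**Lemma 5.2.** *Let $\sigma:=\min\{2\lambda_0,1/310\}$. For each $\ell\in\mathcal F$,*

$$\mathcal L\ell=-6\ell+\sum_{\ell'\in\mathcal F}(b_{\ell'}+b'_{\ell'}T^{-1})\ell'+q_\ell\chi\nabla,\tag{5.5}$$

*where the numbers $b_{\ell'},b'_{\ell'}$ are nonnegative and have total sum at most $6-\sigma$. The filters $q_\ell$ and $q_\ell\chi$ have exponents in $[-5,5]$, and $|q_\ell|_1$ is bounded by an absolute constant.*

### 5.4 A One-Sided Lyapunov Certificate

Take an integer $L\ge\nu+10$ and a number $\delta\in(0,1]$, both to be fixed later. Constants $C$ depend only on $P$ and $\gamma_0$. Constants $C_L$ and $C_{L,\delta}$ may also depend on their subscripts. All of them may change from line to line.

For $\ell\in\mathcal F$ and $k\ge L$, define

$$\tilde\ell:=\ell+\delta\sum_{i=1}^LH_{i,i},\qquad N_k:=\max\Bigl\{0,\ \max_{\ell\in\mathcal F,\,s,\,a}\tilde\ell y_k(s,a)\Bigr\}.$$

For $k\ge2L$, define

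$$D_k:=\sum_{|i|\le2L}\|d_{k+i}\|,\qquad E_k:=\varepsilon D_k+\sum_{i=0}^{\nu}|N_{k-i}-N_{k-i-1}|.$$

Let $g_k(s,a):=z_k(s)-y_k(s,a)\ge0$ be the action gap. The long chords in $\tilde\ell$ detect this gap over a whole window of times.

**Lemma 5.3.** *Let $\ell\in\mathcal F$ and $j\ge L$. If $g_j(s,a)=0$, then*

$$N_j-\tilde\ell z_j(s)\ \ge\ \bigl[N_j-\tilde\ell y_j(s,a)\bigr]+\frac{\delta\lambda_0^L}{2}\sum_{|i|\le L}g_{j+i}(s,a),\tag{5.6}$$

*and both terms on the right are nonnegative. Consequently, $N_k\le N_{k-1}+\varepsilon C_LD_k$ for $k\ge2L$.*

The next lemma is the central step. If $N_k$ changes little, then one stationary policy is nearly greedy over a long window, on a closed set of states that feeds the maximizer of $N_k$. The dynamics there are nearly linear, so only the oscillations permitted by $\operatorname{per}(P)$ survive.

**Lemma 5.4.** *There is $\varrho\in(0,1)$, depending only on $P$, with the following property. If $k\ge2L$ and $N_k=\tilde\ell y_k(s_0,a_0)$ for some $\ell\in\mathcal F$, then*

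$$|q_\ell\chi d_k(s_0,a_0)|\le C\varrho^LD_k+C_{L,\delta}E_k.$$

Lemmas 5.2–5.4 bound $\sum N_k$ by an initial term plus a small multiple of $\sum\|d_k\|$. In the other direction, $N_k$ controls the negative part of $d_k$, while $\sum d_k$ telescopes. Together these estimates bound $v_k$.

**Proposition 5.2.** *There are $\varepsilon_0>0$ and $C<\infty$, depending only on $P$ and $\gamma_0$, such that $\varepsilon\le\varepsilon_0$ implies*

$$\sup_k\|v_k\|\le C(\|v_{-1}\|+\|v_0\|).$$

## 6 Global Acceleration Criterion

We first make Theorem 6.1 of Lee (2026a) explicit under its own hypothesis.

**Proposition 6.1.** *Let $0<\alpha\le1$ and $\bar\rho:=\rho(\bar{\mathcal A}^{\rm QVI})<\rho_\alpha$. If $0<\eta\le\rho_\alpha(\rho_\alpha-\bar\rho)/4$, then*

$$r(\alpha,\eta)=\rho(\mathcal A^{\rm HB})=\lambda<\rho_\alpha.$$

For $\alpha=1$, the spectrum of $\gamma P\Pi^\pi$ consists of $\gamma$ and the spectrum of $\bar A^{\rm QVI}_\pi$. The gap therefore forces every policy to be unichain and $\operatorname{per}(P)=1$. The main theorem removes the gap assumption.

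**Theorem 6.1.** *Let $P$ be the kernel of a finite MDP.*

1. *Suppose that Case I or Case II holds. There are $\eta_0>0$ and $C<\infty$, depending only on $P$ and $\gamma_0$, such that for $0<\eta\le\eta_0$, every reward, every initial pair, and every $k\ge0$,*

$$\|F(Q_k)-Q_k\|\le C\lambda^k\bigl(\|F(Q_0)-Q_0\|+\|Q_0-Q_{-1}\|\bigr).\tag{6.1}$$

   *The realized rate is exactly*

$$r(\alpha,\eta)=\lambda=\frac{\rho_\alpha+\eta+\sqrt{(\rho_\alpha+\eta)^2-4\eta}}{2}<\gamma.$$

   *The ratio $(1-\lambda)/(1-\gamma)$ is at least $1/(1-\eta)$ in Case I, and at least $1+\eta\bigl(1-\frac{2}{3\gamma}\bigr)$ in Case II.*

2. *For each $\gamma\in(0,1)$, some $\eta$ satisfies $r(1,\eta)<\gamma$ if and only if $\operatorname{per}(P)\le2$.*

3. *For each $\gamma\in(2/3,1)$, some real pair $(\alpha,\eta)$ satisfies $r(\alpha,\eta)<\gamma$ if and only if $\operatorname{per}(P)\le3$.*

The hypothesis $\operatorname{per}(P)\le2$ holds whenever every action has a positive probability of leaving the state unchanged. It also holds for controlled walks on an undirected graph in which every action reaches every neighbor with positive probability. The gap fails in the first class if there are two absorbing states. It fails in the second class, at $\alpha=1$, if the graph is bipartite.

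For a single reward, the hypothesis is needed only for optimal policies.

**Corollary 6.1.** *Fix $P$, $R$ and $\gamma$. Suppose that every recurrent class of every optimal deterministic policy has period at most two. Then, for $\alpha=1$ and all sufficiently small $\eta>0$, every trajectory satisfies $\|Q_k-Q^\star\|=O(\lambda^k)$ with $\lambda<\gamma$.*

The threshold $\eta_0$ must depend on $P$. For fixed $\gamma$, $\eta>0$ and $\alpha=1$, the proof of Proposition 5.1 gives a root of (3.1) of modulus greater than $\gamma$ on the deterministic four-cycle. By continuity, such a root persists when small self-loops are added, although the period then becomes one.

## 7 Example

We show that the JSR cannot certify Theorem 6.1. Let $\alpha=1$ and $\mathcal S=\mathcal A=\mathbb Z_4$. From any state, action $j$ moves to $j$ or $j+1$, each with probability $1/2$. Every cyclic subclass of a recurrent class has at least two states, so $\operatorname{per}(P)\le2$.

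Consider SLS trajectories of the form $x_k(s,j)=\xi_k(j)$ with $\xi_k(j+2)=-\xi_k(j)$. At time $k$, use the policy $\pi_k$ that selects action $k$ in states $k+1$ and $k+2$, and action $k+2$ elsewhere. Then $(P\Pi^{\pi_k}x_k)(s,j)$ equals $0,\xi_k(k),0,-\xi_k(k)$ for $j=k,k+1,k+2,k+3$, respectively. The stated form is thus preserved, and $w_k:=(\xi_k(k),\xi_k(k+1))^\top$ satisfies

$$w_{k+1}=\begin{bmatrix}\gamma&\eta\\-\eta&0\end{bmatrix}w_k+\eta w_{k-1}.$$

For $0<\eta\le\gamma/2$, there is a nonzero solution proportional to $\mu^k$, where $\mu>0$ solves

$$\mu-\frac\eta\mu=\frac{\gamma+\sqrt{\gamma^2-4\eta^2}}2\ge\gamma-\frac{2\eta^2}\gamma>\gamma-\frac\eta\gamma.$$

The left side increases with $\mu$, so $\rho(\mathcal A^{\rm HB})\ge\mu>\gamma$. For fixed $\eta<1/2$ and $\gamma$ close to one, we also have $\gamma-2\eta^2/\gamma>1-\eta$, and hence $\mu>1$. By Theorem 6.1, each sufficiently small fixed $\eta>0$ therefore gives

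$$r(1,\eta)=\lambda<\gamma<1<\rho(\mathcal A^{\rm HB})$$

for all $\gamma$ close to one. Arbitrary switching is unstable, yet heavy-ball QVI converges at a rate below $\gamma$ for every reward and initial point.

## 8 Conclusion

The periods of stationary policies decide whether constant heavy-ball momentum accelerates QVI. The threshold is two for unit step-size, and it is three for a tuned step-size when $\gamma>2/3$. The gain proved here is a kernel-dependent constant factor in the effective horizon, and we have not optimized it. The classification leaves one case undecided: $\operatorname{per}(P)=3$ with $\gamma\le2/3$ and a tuned step-size.

# Appendix

## A Auxiliary Facts

### A.1 Division of Filters

**Lemma A.1.** *Let $\ell$ have exponents in $[m_1,m_2]$ and vanish at $1/\zeta$, where $0<|\zeta|\le1$. Then $\ell=(1-\zeta T)q$, where $q$ has exponents in $[m_1,m_2-1]$ and $|q|_1\le(m_2-m_1)|\ell|_1$. In particular, a balanced filter with exponents in $[-m,m]$ satisfies, for $j\ge m-1$,*

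$$\|\ell y_j\|\le4m^2|\ell|_1\sum_{|i|<m}\|d_{j+i}\|.\tag{A.1}$$

*Proof.* If $\ell=\sum_jc_jT^j$, the coefficient of $T^i$ in $q$ is $\sum_{j\le i}\zeta^{i-j}c_j$. It has modulus at most $|\ell|_1$ and vanishes for $i\ge m_2$. For (A.1), apply this with $\zeta=1$ and then with $\zeta=\lambda$, and use $d=\nabla y$. ∎

### A.2 Decay under a Fixed Policy

**Lemma A.2.** *In either case of Section 5.2, there are $C$ and $\varrho\in(0,1)$, depending only on $P$, with the following property. If $G$ is the restriction of some $\Pi^\pi P$ to a closed set of states, then for all $\xi$ and all $i\ge0$,*

$$\|G^i\chi(G)(G-I)\xi\|\le C\varrho^i\|(G-I)\xi\|.$$

*Proof.* The matrix $G$ is stochastic, and its recurrent classes are recurrent classes of $\Pi^\pi P$. Its eigenvalues of modulus one are semisimple, and each is either $1$ or a root of $\chi$. The vector $(G-I)\xi$ has no spectral component at $1$, and $\chi(G)$ removes the other components of modulus one. The powers of $G$ decay geometrically on the remaining spectral subspace. There are finitely many matrices $G$, so the constants can be chosen uniformly. ∎

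## B Proofs of Main Results

### B.1 Proof of Lemma 4.1

Set $R(s,a)=0$ if $a=\pi(s)$, and $R(s,a)=-1$ otherwise. Then $Q^\star=R$, and $F(Q)-Q^\star=\gamma P\Pi^\pi(Q-Q^\star)$ whenever $\|Q-Q^\star\|<1/2$.

Suppose the bound in Definition 4.1 holds with $C$ and $\beta$. For each $k$, a sufficiently small initial error stays in this neighborhood for $k$ steps. By scaling, the bound holds for the linear recursion of the policy $\pi$ from every real initial error. It then holds with constant $2C$ from every complex initial error.

Start from an eigenvector for $\omega$. The error is $c_k$ times that vector, where $c_{-1}=c_0=1$. If $x,x'$ are the roots of $\varphi_\omega$, then

$$c_k-x'c_{k-1}=x^k(1-x').$$

We have $x'\ne1$ because $\varphi_\omega(1)=\alpha(1-\gamma\omega)\ne0$. Hence $|x|\le\beta$, and by symmetry $|x'|\le\beta$. ∎

### B.2 Proof of Proposition 5.1

Let $\pi$ have a recurrent class of period $m=\operatorname{per}(P)\ge3$. Every $m$th root of unity $\omega$ is an eigenvalue of $\Pi^\pi P$, and hence of $P\Pi^\pi$.

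Suppose $r(\alpha,\eta)\le\gamma$. Then $\alpha\ne0$, since otherwise the iterates are constant. Put $h:=\eta/\gamma^2$ and $b:=(1-\alpha+\eta)/\gamma$. By Lemma 4.1, the roots $w_1,w_2$ of

$$w^2-(b+\alpha\omega)w+h$$

lie in the closed unit disc. In particular, $|h|\le1$. For $\omega=1$, the polynomial is nonnegative at $w=1$. Since $\gamma(1-b-\alpha+h)=(1-\gamma)(\alpha-1+\gamma h)$, this gives

$$\alpha\ge1-\gamma h>0.\tag{B.1}$$

For general $\omega=e^{\mathrm i\phi}$, put $u:=b+\alpha\omega=w_1+w_2$. Then

$$|u-h\bar u|=\bigl|w_1(1-|w_2|^2)+w_2(1-|w_1|^2)\bigr|\le(|w_1|+|w_2|)(1-|h|)\le1-h^2.$$

Squaring gives

$$(1-h)^2(b+\alpha\cos\phi)^2+(1+h)^2\alpha^2\sin^2\phi\le(1-h^2)^2.\tag{B.2}$$

Over the $m$th roots of unity, $\cos\phi$ has mean zero, while $\cos^2\phi$ and $\sin^2\phi$ have mean $1/2$. Averaging (B.2) yields $\alpha^2(1+h^2)\le(1-h^2)^2$. Together with (B.1), this shows that either $(\alpha,\eta)=(1,0)$ or

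$$0<h<1,\qquad1-\gamma h\le\alpha<1.\tag{B.3}$$

This proves the first claim.

Now suppose that $m\ge4$ and that (B.3) holds. Take the root of unity with argument $\phi=2\pi\lfloor m/4\rfloor/m\in(\pi/4,\pi/2]$, and put $t:=\cos\phi\in[0,1/\sqrt2)$. By (B.2) and the Cauchy–Schwarz inequality,

$$\Psi(\alpha):=\frac{t(b+\alpha t)}{1+h}+\frac{\alpha(1-t^2)}{1-h}\le1.$$

For fixed $h$, both $b$ and $\Psi$ are affine in $\alpha$. On $[1-\gamma h,1]$ we have $b>0$, so $t(b+\alpha t)\ge t^2(b+\alpha)$. At the left endpoint, $b+\alpha=1+h$. Therefore

$$\Psi(1-\gamma h)\ge t^2+(1-t^2)\frac{1-\gamma h}{1-h}>1,$$

$$\Psi(1)\ge\frac{t^2}{1+h}+\frac{1-t^2}{1-h}=\frac{1+h(1-2t^2)}{1-h^2}>1.$$

Thus $\Psi>1$ on the whole interval, which is a contradiction. ∎

### B.3 Proof of Lemma 5.1

As $\eta\to0$, we have $\alpha\to1$, and the coefficients of $\varphi_1$ tend to those of $x^2-\gamma x$, uniformly in $\gamma$. For small $\eta$, the roots $\lambda$ and $\eta/\lambda$ are therefore real and tend uniformly to $\gamma$ and $0$. In Case I, $\kappa=\lambda$. In Case II, $\alpha<1$ and $\kappa=5\lambda/(3\gamma)\to5/3$. Furthermore,

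$$\varphi_1(\gamma)=(1-\gamma)\bigl(\eta-\gamma(1-\alpha)\bigr).$$

This equals $(1-\gamma)\eta$ in Case I and $(1-\gamma)\eta(\gamma-\frac23)$ in Case II, so it is positive. Since $\gamma$ exceeds the smaller root, it follows that $\gamma>\lambda$. All the stated ranges now hold for small $\eta$.

Evaluating $\varphi_1$ at one gives $(1-\lambda)(1-\eta/\lambda)=\alpha(1-\gamma)$, which implies (5.1). Finally, (1.1) reads

$$y_k=\alpha\lambda^{-k}R+\frac{\alpha\gamma}\lambda Pz_{k-1}+\frac\eta{\lambda^2}(\kappa y_{k-1}-y_{k-2}).$$

The equation $\varphi_1(\lambda)=0$ says that $1+(1-\kappa)\eta/\lambda^2=\alpha\gamma/\lambda$. Add $(1-\kappa)\eta\lambda^{-2}y_k$ to both sides and divide by $\alpha\gamma/\lambda$ to obtain (5.2). ∎

### B.4 Proof of Lemma 5.2

Write $\equiv$ for congruence modulo $\chi\nabla$. The roots of $\chi\nabla$ are simple, so two balanced filters are congruent if they agree at the roots of $\chi$.

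In Case I, $\mathcal L(-1)=-2\kappa$. Hence $(\mathcal L+6)\ell_0\equiv(6-2\kappa)\ell_0$, as required.

In Case II, let $\omega$ be either primitive cube root of unity. The filters take the following values.

| | $H_{3,3}$ | $H_{2,4}$ | $H_{4,2}$ | $H_{2,4}+H_{4,2}$ | $\mathcal L$ |
|---|---|---|---|---|---|
| $T=-1$ | $2$ | $0$ | $0$ | $0$ | $-2\kappa$ |
| $T=\omega$ | $0$ | $1-\omega$ | $1-\omega^2$ | $3$ | $1-2\kappa-(\kappa+1)\omega$ |

Using $-\omega(1-\omega)=\omega^{-1}(1-\omega^2)$ and $(1-\omega)(1-\omega^2)=3$, we obtain

$$\begin{aligned}
\mathcal L\ell_1&\equiv-2\kappa\ell_1,\\
\mathcal L\ell_2&\equiv-(2\kappa-1)\ell_2+\tfrac{27}{31}(\kappa+1)T^{-1}\ell_3,\\
\mathcal L\ell_3&\equiv-3\kappa\ell_3+\tfrac{50}{27}(\kappa+1)\ell_4,\\
\mathcal L\ell_4&\equiv-3\kappa\ell_4+\tfrac{93}{50}(\kappa+1)\ell_2.
\end{aligned}$$

The coefficient sums on the right are

$$-2\kappa,\qquad\frac{58-35\kappa}{31},\qquad\frac{50-31\kappa}{27},\qquad\frac{93-57\kappa}{50}.$$

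Each is at most $-1/310$ for $\kappa\ge1.66$. Since $\kappa\le2$, adding $6\ell_i$ to the $i$th congruence makes all its coefficients nonnegative. This proves (5.5) for $\ell_1,\dots,\ell_4$. Next,

$$\ell_0\equiv\tfrac1{32}\bigl(\ell_1+31(1-\theta_{11})\ell_2+27\theta_{11}\ell_3\bigr).$$

The weights are nonnegative and sum to at most one, so (5.5) follows for $\ell_0$.

In both cases, the remainder $q_\ell\chi\nabla$ has exponents in $[-6,4]$ and absolutely bounded coefficients. Repeated use of Lemma A.1 gives the claims about $q_\ell$. ∎

### B.5 Proof of Lemma 5.3

For $0<|i|\le L$, the coefficient of $T^i$ in $\tilde\ell$ is at most $-\delta\lambda_0^L/2$. Indeed, the nonconstant coefficients of $\ell$ are nonpositive, and those of $H_{j,j}$ are $-1/(1+\lambda^j)$ and $-\lambda^j/(1+\lambda^j)$.

Apply $\tilde\ell$ to the identity $z(s)=y(s,a)+g(s,a)$ and use $g_j(s,a)=0$. This gives (5.6). Every state has a greedy action, so $\tilde\ell z_j\le N_j\mathbf 1$.

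Since $\tilde\ell$ is balanced, (5.2) gives

$$\tilde\ell y_j=P\tilde\ell z_{j-1}+\varepsilon\mathcal L\tilde\ell y_j,\qquad j\ge L+1.\tag{B.4}$$

By (A.1),

$$\|\mathcal L\tilde\ell y_j\|\le C_LD_k\qquad\text{for }k\ge2L\text{ and }k-\nu\le j\le k.\tag{B.5}$$

Taking $j=k$ proves the bound on $N_k$. ∎

### B.6 Proof of Lemma 5.4

*Step 1: a nearly greedy stationary policy.* For $k-\nu\le j\le k$ and every pair $(s,a)$, (B.4) and (B.5) give

$$\sum_{s'}P(s'\mid s,a)\bigl[N_{j-1}-\tilde\ell z_{j-1}(s')\bigr]\le N_j-\tilde\ell y_j(s,a)+C_LE_k.\tag{B.6}$$

Every bracket on the left is nonnegative by Lemma 5.3.

Let $Y_1$ be the support of $P(\cdot\mid s_0,a_0)$. Given $Y_1,\dots,Y_i$, choose for each $s\in Y_i$ an action $\pi(s)$ that is greedy at time $k-i$. Let $Y_{i+1}$ consist of the states outside $Y_1\cup\dots\cup Y_i$ that can be reached from $Y_i$ in one step under these actions. The layers are disjoint, and an empty layer is followed by empty layers, so $Y_{\nu+1}=\emptyset$. Thus $X:=Y_1\cup\dots\cup Y_\nu$ is closed under $\pi$. Extend $\pi$ arbitrarily outside $X$.

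We claim that

$$N_{k-i}-\tilde\ell z_{k-i}(s)\le C_LE_k\qquad(s\in Y_i,\ 1\le i\le\nu).\tag{B.7}$$

For $i=1$, use (B.6) at time $k$ and pair $(s_0,a_0)$, and divide by the smallest positive entry of $P$. Suppose (B.7) holds for $i$. Then (5.6) gives $N_{k-i}-\tilde\ell y_{k-i}(s,\pi(s))\le C_LE_k$ on $Y_i$, and (B.6) at time $k-i$ gives (B.7) for $i+1$. There are at most $\nu$ steps, so the final constant has the stated dependence.

Using the gap term in (5.6), we conclude that

$$g_j(s,\pi(s))\le C_{L,\delta}E_k\qquad(s\in X,\ |j-k|\le L-\nu).\tag{B.8}$$

*Step 2: linear dynamics on the window.* In this step, $O(E_k)$ denotes a term of norm at most $C_{L,\delta}E_k$. Let $G$ be the restriction of $\Pi^\pi P$ to $X$, and let $p$ be the row $P(\cdot\mid s_0,a_0)$ restricted to $X$. Put

$$m:=k-L+\nu,\qquad\xi_j(s):=v_j(s,\pi(s))\quad(s\in X).$$

For $m\le j\le k+5$, (B.8) gives $\lambda z_{j+1}-z_j=\xi_j+O(E_k)$ on $X$. Since $\varepsilon D_k\le E_k$, equation (5.3) yields

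$$\xi_{j+1}=G\xi_j+O(E_k),\qquad v_{j+1}(s_0,a_0)=p\xi_j+O(E_k).$$

Iterating at most $L+5$ times, we find

$$d_j(s_0,a_0)=pG^{j-m-2}(G-I)\xi_m+O(E_k)\qquad(|j-k|\le5).$$

Write $q_\ell=\sum_ic_iT^i$. Then

$$q_\ell\chi d_k(s_0,a_0)=\sum_ic_i\,pG^{L-\nu+i-2}\chi(G)(G-I)\xi_m+O(E_k).$$

All the exponents are at least $L-\nu-7>0$. By Lemma A.2, the sum has modulus at most $C\varrho^L\|(G-I)\xi_m\|$. Finally, $(G-I)\xi_m=\xi_{m+1}-\xi_m+O(E_k)$, and $\|\xi_{m+1}-\xi_m\|\le\|d_{m+1}\|\le D_k$. ∎

### B.7 Proof of Proposition 5.2

*Step 1: a one-step inequality.* Let $k\ge2L$, and suppose $N_k=\tilde\ell y_k(s_0,a_0)>0$. By (B.4) and Lemma 5.3,

$$N_k\le N_{k-1}+\varepsilon\mathcal L\tilde\ell y_k(s_0,a_0).$$

Apply (5.5) to $y$ at time $k$. By (A.1), replacing each filter of $\mathcal F$ by its tilded version changes the identity by at most $\delta C_LD_k$. Hence

$$\mathcal L\tilde\ell y_k(s_0,a_0)\le-6N_k+(6-\sigma)\max\{N_k,N_{k-1}\}+|q_\ell\chi d_k(s_0,a_0)|+\delta C_LD_k.$$

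Using $\max\{N_k,N_{k-1}\}\le N_k+E_k$ and Lemma 5.4, we obtain

$$\sigma N_k\le\frac{N_{k-1}-N_k}\varepsilon+(C\varrho^L+\delta C_L)D_k+C_{L,\delta}E_k.\tag{B.9}$$

This also holds when $N_k=0$, because the right side is then nonnegative.

*Step 2: summation.* Fix $K\ge5L$, and put $J:=\{3L,\dots,K-2L\}$ and

$$\mathsf I:=\|v_{-1}\|+\|v_0\|,\qquad\mathsf D:=\sum_{k=0}^K\|d_k\|,\qquad\mathsf M:=\max_{-1\le k\le K}\|v_k\|.$$

Summing (5.4) gives

$$\mathsf M\le\mathsf I+2\varepsilon\mathsf D.\tag{B.10}$$

Since $\varepsilon\le1/2$, (5.4) also gives $\|v_k\|\le5\max\{\|v_{k-1}\|,\|v_{k-2}\|\}$. By (A.1), it follows that

$$N_k\le C_L\mathsf I\qquad(L\le k\le3L).\tag{B.11}$$

We have $\sum_{k=2L}^{K-2L}D_k\le5L\mathsf D$. The total variation of a nonnegative sequence is at most its first term plus twice the sum of its increases. Lemma 5.3 and (B.11) therefore give

$$\sum_{k=2L}^{K-2L}|N_k-N_{k-1}|\le C_L(\mathsf I+\varepsilon\mathsf D),\qquad\text{so}\qquad\sum_{k\in J}E_k\le C_L(\mathsf I+\varepsilon\mathsf D).$$

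Now sum (B.9) over $J$. Its first term telescopes to at most $N_{3L-1}/\varepsilon\le C_L\mathsf I/\varepsilon$. Thus

$$\sum_{k\in J}N_k\le C_{L,\delta}\frac{\mathsf I}\varepsilon+\bigl(CL\varrho^L+\delta C_L+\varepsilon C_{L,\delta}\bigr)\mathsf D.\tag{B.12}$$

*Step 3: the reverse estimate.* Since $\ell_0y_k=-d_k/(32(1+\lambda))$, every entry of $d_k$ satisfies

$$-d_k(s,a)\le64N_k+\delta C_LD_k\qquad(k\in J).$$

Also $\sum_{k\in J}d_k(s,a)\le2\mathsf M$ by telescoping. Use $|x|=x+2\max\{-x,0\}$ and sum over $k\in J$ and over the $n$ entries. Each of the $5L$ indices outside $J$ contributes at most $2\mathsf M$ to $\mathsf D$. We get

$$\mathsf D\le128n\sum_{k\in J}N_k+\delta C_L\mathsf D+C_L\mathsf M.$$

Substituting (B.10) and (B.12) gives

$$\mathsf D\le C_{L,\delta}\frac{\mathsf I}\varepsilon+\bigl(CL\varrho^L+\delta C_L+\varepsilon C_{L,\delta}\bigr)\mathsf D.$$

*Step 4: choice of parameters.* Choose $L$ with $CL\varrho^L\le1/6$. Then choose $\delta$ with $\delta C_L\le1/6$, and then $\varepsilon_0$ with $\varepsilon_0C_{L,\delta}\le1/6$. These choices depend only on $P$ and $\gamma_0$.

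The sum $\mathsf D$ is finite, so $\varepsilon\le\varepsilon_0$ implies $\varepsilon\mathsf D\le2C_{L,\delta}\mathsf I$. By (B.10), $\mathsf M\le(1+4C_{L,\delta})\mathsf I$. This bound does not depend on $K$, which completes the proof. ∎

### B.8 Proof of Proposition 6.1

Since $4\eta\le\rho_\alpha^2$, the roots of $\varphi_1(x)=x^2-(\rho_\alpha+\eta)x+\eta$ are real, and $\lambda\ge\rho_\alpha/2$. Their midpoint is below $\rho_\alpha$, and $\varphi_1(\rho_\alpha)=\eta(1-\rho_\alpha)>0$. Hence $\lambda<\rho_\alpha$.

For every $\tau>\bar\rho$, there is a norm $|\cdot|$ in which all the matrices $\bar A^{\rm QVI}_\pi$ have operator norm at most $\tau$ (Rota and Strang, 1960). Every trajectory of $\bar{\mathcal A}^{\rm HB}$ then satisfies

$$|x_{k+1}|\le(\tau+\eta)|x_k|+\eta|x_{k-1}|.$$

Letting $\tau\downarrow\bar\rho$ shows that $\rho(\bar{\mathcal A}^{\rm HB})$ is at most the unique positive root of $x^2-(\bar\rho+\eta)x-\eta$. At $x=\lambda$, this polynomial equals $(\rho_\alpha-\bar\rho)\lambda-2\eta\ge0$. Thus $\rho(\bar{\mathcal A}^{\rm HB})\le\lambda$, and (F2) gives $\rho(\mathcal A^{\rm HB})=\lambda$. Lemma 4.1 and (F1) then give $r(\alpha,\eta)=\lambda$. ∎

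### B.9 Proof of Theorem 6.1

Take $\eta_0:=\min\{\eta_1,\gamma_0^2\varepsilon_0/4\}$, so that Proposition 5.2 applies. We have

$$v_{-1}=\lambda(Q_0-Q_{-1}),\qquad v_0=\alpha(F(Q_0)-Q_0)+\eta(Q_0-Q_{-1}),$$

and, by (1.1),

$$\alpha(F(Q_k)-Q_k)=\lambda^k\Bigl(v_k-\frac\eta\lambda v_{k-1}\Bigr).$$

Since $\alpha\in[\frac12,1]$ and $\eta/\lambda\le1$, Proposition 5.2 gives (6.1).

The contraction property of $F$ gives

$$(1-\gamma)\|Q-Q^\star\|\le\|F(Q)-Q\|\le2\|Q-Q^\star\|.$$

Hence $r(\alpha,\eta)\le\lambda$, and Lemma 4.1 gives equality. The inequality $\lambda<\gamma$ is part of Lemma 5.1. The two ratio bounds follow by substituting $\alpha$ into (5.1). This proves part 1.

Parts 2 and 3 combine part 1 with Proposition 5.1, taking $\gamma_0=\gamma$ for part 2. ∎

### B.10 Proof of Corollary 6.1

For $\eta<(1-\gamma)/2$, (F1) and (F3) give $Q_k\to Q^\star$. From some time on, only optimal actions are greedy. The entries of $Q_k$ at optimal actions then follow (1.1) for the MDP from which all other actions have been deleted. We may duplicate actions so that all its states have equally many.

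The deterministic policies of this restricted MDP are optimal policies of the original one, so its kernel falls under Case I. By Theorem 6.1, for small $\eta$ these entries have error $O(\lambda^k)$, and hence so does $V_{Q_k}$.

The error $x_k$ of any other entry satisfies $x_{k+1}=\eta(x_k-x_{k-1})+O(\lambda^k)$. The characteristic roots of this recursion have modulus $\sqrt\eta<\lambda$. Therefore $x_k=O(\lambda^k)$ as well. ∎
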